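\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rs}{{\upharpoonright}}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\noi}{\noindent}

\begin{document}

\begin{center}
{\Large \textbf{Automorphisms of the $K$-degrees of recursively enumerable reals and the undefinability of partial randomness}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noi\textbf{Abstract.}
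The recursively enumerable (r.e.) reals, compared by the program-size complexity of their initial segments, form a countable partial order, the $K$-degrees of r.e.~reals. Its greatest element consists of the random r.e.~reals. For computable $T\in(0,1)$, Tadaki showed that the weakly Chaitin $T$-random r.e.~reals form the cone above the generalized halting probability $\Omega(T)$. We prove that this partial order has continuum many automorphisms, and that continuum many of them fix pointwise any prescribed proper principal ideal. It is therefore not biinterpretable with arithmetic, even with parameters. We also give explicit automorphisms which, for every computable $T\in(0,1)$, change the complexity of the first $n$ bits of $\Omega(T)$ by an amount of order $n/\log n$. Thus the order defines randomness, but for no such $T$ does it define weak Chaitin $T$-randomness or Chaitin $T$-randomness without parameters.
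\end{quotation}

\begin{quotation}
\noi\textit{Key words\/}:
algorithmic randomness, recursively enumerable real, partial randomness, $K$-degree, automorphism, Chaitin's $\Omega$ number
\end{quotation}

\section{Introduction}

For reals $\alpha$ and $\beta$, one writes $\alpha\le_K\beta$ if each initial segment of $\alpha$ has program-size complexity at most that of the initial segment of $\beta$ of the same length, up to an additive constant. The degrees of r.e.~reals under this relation form a partial order $\KK$. By the work of Solovay \cite{Sol75}, Calude, Hertling, Khoussainov and Wang \cite{CHKW01}, and Ku\v{c}era and Slaman \cite{KS01}, the random r.e.~reals make up its greatest element. Tadaki \cite{T08,T09} extended this theory to partial randomness. For each computable $T\in(0,1)$, he showed that the degree of $\Omega(T)$ does not depend on the optimal computer, and that it is the least weakly Chaitin $T$-random degree.

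So $\KK$ contains a natural scale of degrees, indexed by $T$. The top of the scale can be recognized from the order alone. Can the other points? More generally, how much of the complexity of an r.e.~real is determined by its position in $\KK$?

We show that the order leaves a great deal undetermined. Our main result, Theorem \ref{main}, states that for every nonrandom r.e.~real $\gamma$ there are $2^{\aleph_0}$ automorphisms of $\KK$ fixing every degree below that of $\gamma$. It also describes a family of automorphisms explicitly, up to an additive constant in complexity. These move every nonrandom degree whose complexity is not $o(n)$, and in particular the degree of $\Omega(T)$ for each computable $T\in(0,1)$. We know of no earlier construction of a nontrivial automorphism of $\KK$.

The automorphisms displace the graph of the complexity function horizontally. A constant displacement has no effect on degrees, and the random degree has to stay fixed, so we let the displacement at length $n$ depend on the randomness deficiency accumulated up to $n$. The proof has three ingredients. The first is a quantitative Ku\v{c}era--Slaman theorem, which identifies this deficiency with a speed of convergence. The second is a change of variable, built from a maximal function, which produces an r.e.~real with the displaced complexity. The third uses bits of $\Omega$ to switch a displacement on at places that no r.e.~real can anticipate.

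Section \ref{preliminaries} fixes notation, and Section \ref{previous} recalls earlier work. Section \ref{new} states the main result, reduces it to two theorems, and draws its consequences. Section \ref{speed-section} relates deficiency to speed of convergence, and Section \ref{proofs} proves the two theorems. Section \ref{conclusion} lists what remains open.

\section{Preliminaries}\label{preliminaries}

\subsection{Basic notation}

Logarithms are to base two. For $x\ge0$ we put $\lg x=\log(x+2)$, so that $\lg x\ge1$. We write $x^+$ for $\max\{x,0\}$ and $\Leb$ for Lebesgue measure. The string $\alpha\rs n$ consists of the first $n$ bits of the base-two expansion of $\alpha\bmod1$ with infinitely many zeros. These strings are the \textit{prefixes} of $\alpha$. Constants in $O(\cdot)$ may depend on the reals and functions under discussion, but not on lengths, stages, or other running indices.

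An \textit{r.e.~real} is the limit of a computable, increasing sequence of rationals. Since only prefixes matter, we take r.e.~reals to lie in $(0,1)$. For each r.e.~real $\alpha$ we fix a computable sequence of rationals $0=a_0<a_1<\cdots$ converging to $\alpha$, and put
\[
  t_\alpha(n)=\min\{s\mid \alpha-a_s\le2^{-n}\}.
\]
We say that $y$ is \textit{obtained} from $x$ if a fixed partial recursive function yields $y$ from $x$ and a bounded number of extra bits. For example, a stage $s\ge t_\alpha(n)$ is obtained from $\alpha\rs n$: take the next bit of $\alpha$, and wait until $a_s>0.(\alpha\rs(n+1))-2^{-n-1}$. Conversely, $\alpha\rs n$ is obtained from $n$ and any rational within $O(2^{-n})$ of $\alpha$.

\subsection{Algorithmic information theory}

We refer to \cite{C75,DH10} for the following facts. Let $U$ be an optimal prefix-free computer, and let $H(x)$ be the length of a shortest $U$-program for $x$. We have $H(x,H(x))=H(x)+O(1)$. Hence $H(y)\le H(x)+O(1)$ whenever $y$ is obtained from $x$ and $H(x)$. An additional integer input $i$ costs $O(\lg\abs{i})$. The Kraft--Chaitin theorem says that, for an r.e.~family of requests $(x_i,l_i)$ with $\sum_i2^{-l_i}\le1$, we have $H(x_i)\le l_i+O(1)$.

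Put $k_\alpha(n)=H(\alpha\rs n)$. For $m\le n$,
\begin{equation}\label{lip}
  -O(\lg(n-m))\le k_\alpha(n)-k_\alpha(m)\le n-m+O(\lg(n-m)).
\end{equation}
We write $\alpha\le_K\beta$ if $k_\alpha(n)\le k_\beta(n)+O(1)$. The equivalence class $[\alpha]$ of $\alpha$ among the r.e.~reals is its \textit{$K$-degree}, and $\KK$ is the partial order of these degrees. A real $\alpha$ is \textit{random} if $k_\alpha(n)\ge n-O(1)$.

Let $p_0,p_1,\dotsc$ be a recursive enumeration of $\Dom U$ without repetitions, and put
\[
  \Omega_s=\sum_{i<s}2^{-\abs{p_i}},\qquad \Omega=\lim_s\Omega_s,\qquad \omega(s)=\Omega-\Omega_s.
\]
Chaitin \cite{C75} proved that $\Omega$ is random.

\subsection{Partial randomness}

Let $0<T<1$. Following Tadaki \cite{T02,T08}, a real $\alpha$ is \textit{weakly Chaitin $T$-random} if $k_\alpha(n)\ge Tn-O(1)$, and \textit{Chaitin $T$-random} if $k_\alpha(n)-Tn\to\infty$. An r.e.~real is \textit{$T$-convergent} if it is the limit of a computable, increasing sequence $\{q_s\}$ of rationals with $\sum_s(q_{s+1}-q_s)^T<\infty$. The \textit{generalized halting probability} is $\Omega(T)=\sum_i2^{-\abs{p_i}/T}$.

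\section{Previous results on the $K$-degrees of r.e.~reals}\label{previous}

We use the following two theorems.

\begin{theorem}[\cite{Sol75,CHKW01,KS01,DHN02}]\label{known}
\hfill
\begin{enumerate}
\item An r.e.~real $\alpha$ is random if and only if $\beta\le_K\alpha$ for every r.e.~real $\beta$.
\item If a computable, nondecreasing sequence $\{b_s\}$ of rationals converges to $b$, then $b-b_s=O(\omega(s))$.
\item Any two nonrandom r.e.~reals have a nonrandom r.e.~upper bound under $\le_K$, namely their sum.\qed
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{T02,T08,CHS11,T12}]\label{knownT}
Let $T\in(0,1)$ be computable.
\begin{enumerate}
\item $\Omega(T)$ is a $T$-convergent r.e.~real, and $k_{\Omega(T)}(n)=Tn+O(1)$.
\item An r.e.~real $\alpha$ is weakly Chaitin $T$-random if and only if $\beta\le_K\alpha$ for every $T$-convergent r.e.~real $\beta$.\qed
\end{enumerate}
\end{theorem}

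Theorem \ref{knownT} (ii) is part of the main result of \cite{T08}. Calude, Hay and Stephan \cite{CHS11} found an r.e.~real of complexity $Tn+O(1)$, and the statement for $\Omega(T)$ appears in \cite{T12}.

The study of $\KK$ as a degree structure goes back to Downey, Hirschfeldt and LaForte \cite{DHL04}. It is a dense upper semilattice (see \cite{DH10}), and Barmpalias \cite{B13} showed that it has no minimal pair. Among other degree structures, Denisov \cite{D78} found nontrivial automorphisms of the r.e.~many-one degrees, whereas the rigidity of the Turing degrees has recently been announced \cite{O26}. The closest precedent for our construction is the observation of Ambos-Spies, Ding, Fan and Merkle \cite{ADFM13} that a shift by a constant induces an automorphism of the r.e.~identity-bounded Turing degrees. By \eqref{lip}, such a shift induces the identity on $\KK$.

\section{New results on the $K$-degrees of r.e.~reals}\label{new}

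\begin{definition}[deficiency]
The deficiency of $\alpha$ up to $n$ is
\[
  D_\alpha(n)=\max_{m\le n}\,(m-k_\alpha(m))^+.
\]
\end{definition}

The function $D_\alpha$ is nondecreasing and satisfies $D_\alpha(n)\le n$. It is bounded exactly when $\alpha$ is random. By \eqref{lip},
\begin{equation}\label{Dlip}
  \abs{D_\alpha(n)-D_\alpha(m)}\le2\abs{n-m}+O(1).
\end{equation}

\begin{definition}[slow function]
A function $\delta\colon\N\to\Z$ is slow, with constant $c$, if $\abs{\delta(v)-\delta(w)}\le c$ whenever $\abs{v-w}\le\lg v$.
\end{definition}

For example, $\lfloor\lg v\rfloor$ and $\pm\lfloor v/\lg v\rfloor$ are slow.

\begin{theorem}[main result]\label{main}
\hfill
\begin{enumerate}
\item For every total recursive slow function $\delta$ there is an automorphism $\pi_\delta$ of $\KK$ such that, whenever $\pi_\delta([\alpha])=[\beta]$,
\[
  k_\beta\bigl(n+\delta(D_\alpha(n))\bigr)=k_\alpha(n)+O(1)
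\]
for all sufficiently large $n$.
\item For every nonrandom r.e.~real $\gamma$ there are $2^{\aleph_0}$ automorphisms of $\KK$ which fix every degree less than or equal to $[\gamma]$.
\end{enumerate}
\end{theorem}

Both parts come from one construction, in which the displacement may depend on the length as well as on the deficiency. We first record an estimate for slow functions.

\begin{lemma}\label{slow}
Let $\delta$ be slow with constant $c\ge1$. For all $\varepsilon>0$ and $C\ge0$ there is $c'$, depending only on $c,\varepsilon,C$, such that
$\abs{\delta(v)-\delta(w)}\le\varepsilon(\abs{v-w}-C\lg v)^++c'$ for all $v,w$.
\end{lemma}

\begin{proof}
Walk from $v$ to $w$. A step of length at most $\lg x$ from a point $x$ changes $\delta$ by at most $c$. The first $\min\{\abs{v-w},\lfloor C\lg v\rfloor\}$ units take a bounded number of such steps, because $\lg x\ge\frac12\lg v$ on this stretch when $v$ is large. The rest can be covered by steps of length $\lceil c/\varepsilon\rceil$, which are allowed outside a fixed finite interval, together with a bounded number of unit steps.
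\end{proof}

\begin{definition}[shift rule]\label{rule}
A function $\Delta\colon\N\times\N\to\Z$ is a shift rule if the following hold for some constant $c$.
\begin{itemize}
\item[\textup{(S1)}] For every $n$, the function $\Delta(n,\cdot)$ is slow with constant $c$.
\item[\textup{(S2)}] $\abs{\Delta(m,v)-\Delta(n,v)}$ is always at most $c\lg v$, and is at most $c$ if $\abs{m-n}\le v$.
\item[\textup{(S3)}] For every r.e.~real $\alpha$ there is $c_\alpha$ such that $\abs{\Delta(m,v)-\Delta(n,v)}\le c_\alpha$ whenever $D_\alpha(m)$ and $D_\alpha(n)$ are both within $10\sqrt v$ of $v$.
\item[\textup{(S4)}] There is a total recursive, integer-valued function $(s,n,v)\mapsto\Delta_s(n,v)$ such that $\abs{\Delta_s(n,v)-\Delta(n,v)}\le c\lg v$ always, and $\Delta_s(n,v)=\Delta(n,v)$ if $v\ge c$ and $\omega(s)\le2^{2v-n}$.
\end{itemize}
Given $\Delta$, put $d_\alpha(n)=\Delta(n,D_\alpha(n))$ and $\varphi_\alpha(n)=(n+d_\alpha(n))^+$. An r.e.~real $\beta$ is a $\Delta$-shift of $\alpha$ if $k_\beta(\varphi_\alpha(n))=k_\alpha(n)+O(1)$.
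\end{definition}

By (S1), (S2) and Lemma \ref{slow}, for any fixed $\varepsilon>0$ and $C\ge0$ we have
\begin{align}
  \abs{\Delta(n,v)}&\le\varepsilon v+O(1),\label{small}\\
  \abs{\Delta(m,v)-\Delta(n,w)}&\le\varepsilon(\abs{v-w}-C\lg v)^++O(1)
  \quad\text{if }\abs{m-n}\le v.\label{near}
\end{align}
In particular, $\varphi_\alpha(n)=n+d_\alpha(n)$ for large $n$. The next two theorems are proved in Section \ref{proofs}.

\begin{theorem}\label{shift}
Let $\Delta$ be a shift rule, and let $\alpha$ be a nonrandom r.e.~real.
\begin{enumerate}
\item Every $\Delta$-shift $\alpha'$ of $\alpha$ satisfies $D_{\alpha'}(\varphi_\alpha(n))=D_\alpha(n)+d_\alpha(n)+O(1)$, and so is nonrandom.
\item If $\beta$ is a nonrandom r.e.~real with $\alpha\le_K\beta$, and $\alpha',\beta'$ are $\Delta$-shifts of $\alpha,\beta$, then $\alpha'\le_K\beta'$.
\item The real $\alpha$ has a $\Delta$-shift.
\end{enumerate}
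\end{theorem}

\begin{theorem}\label{hidden}
For every nonrandom r.e.~real $\gamma$ there is a shift rule $\Delta$, with $0\le\Delta(n,v)\le\lg v$, such that every r.e.~real $\alpha\le_K\gamma$ is a $\Delta$-shift of itself, but some nonrandom r.e.~real is not.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
For a shift rule $\Delta$, let $\pi_\Delta$ fix the greatest degree and send each nonrandom $[\alpha]$ to the degree of a $\Delta$-shift of $\alpha$. By Theorem \ref{shift}, this map is well defined and preserves the order. Suppose that a second shift rule $\Delta'$ satisfies
\begin{equation}\label{inverse}
  \Delta'\bigl(n+\Delta(n,v),\,v+\Delta(n,v)\bigr)=-\Delta(n,v)+O(1)
\end{equation}
for all large $v$ and all $n\ge v$. Then the two displacements cancel up to $O(1)$, by Theorem \ref{shift} (i) and (S1). So $\pi_{\Delta'}\circ\pi_\Delta$ is the identity.

(i) The function $\Delta(n,v)=\delta(v)$ is a shift rule. Put $\psi(v)=v+\delta(v)$. By Lemma \ref{slow}, $\psi$ tends to infinity with bounded increments, and $\abs{\psi(v)-\psi(v')}\ge\frac12\abs{v-v'}-O(1)$. Let $\chi(w)$ be the least $v$ with $\psi(v)\ge w$. Then
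\[
  \psi(\chi(w))=w+O(1),\qquad
  \abs{\chi(w)-\chi(w')}\le2\abs{w-w'}+O(1),
\]
and $\chi(\psi(v))=v+O(1)$ for large $v$. Hence $\delta'(w)=-\delta(\chi(w))$ is total recursive and slow, and $w+\delta'(w)=\chi(w)+O(1)$. The rules given by $\delta$ and $\delta'$ satisfy \eqref{inverse} in both orders, so $\pi_\delta=\pi_\Delta$ is an automorphism. The stated formula holds by definition for nonrandom $\alpha$. It holds for random $\alpha$ because $D_\alpha$ is then bounded.

(ii) If $\Delta$ is as in Theorem \ref{hidden}, then $-\Delta$ is also a shift rule, and \eqref{near} gives \eqref{inverse} in both orders. Thus for every nonrandom degree there is a nontrivial automorphism fixing all degrees below or equal to it.

We conclude by a standard argument (cf.~Kueker \cite{K68}). Let $G$ be the group of automorphisms fixing all degrees $\le[\gamma]$. It is a closed subgroup of the Polish group of all permutations of the countable set $\KK$. By Theorem \ref{known} (iii), $[\gamma]$ and any finitely many nonrandom degrees have a nonrandom upper bound. Hence every finite subset of $\KK$ is fixed pointwise by a nontrivial element of $G$. So $G$ has no isolated point, and its cardinality is $2^{\aleph_0}$.
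\end{proof}

\begin{corollary}
No finite subset of $\KK$ is an automorphism base. In particular, $\KK$ is not biinterpretable with first-order arithmetic, even with parameters.
\end{corollary}

\begin{proof}
We have just seen that every finite set is fixed pointwise by a nontrivial automorphism. A biinterpretation would define, from finitely many parameters, a copy of $(\N,+,\times)$ and a map from this copy onto $\KK$. An automorphism fixing the parameters would fix the copy pointwise, and hence would be trivial.
\end{proof}

\begin{corollary}\label{undef}
\hfill
\begin{enumerate}
\item If $\alpha$ is a nonrandom r.e.~real with $\limsup_nk_\alpha(n)/n>0$, then $[\alpha]$ has an infinite orbit under the automorphisms of $\KK$.
\item There are automorphisms $\pi_+$ and $\pi_-$ of $\KK$ such that, for every computable $T\in(0,1)$, the reals in $\pi_\pm([\Omega(T)])$ have complexity
\[
  Tn\pm\bigl(T(1-T)+o(1)\bigr)\frac{n}{\log n}.
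\]
\item Let $T\in(0,1)$ be computable. The sets of degrees of weakly Chaitin $T$-random, of Chaitin $T$-random, and of $T$-convergent r.e.~reals all fail to be invariant under automorphisms. So none of them is definable in $\KK$ without parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\delta(v)=\lfloor\lg v\rfloor$, and suppose that a positive power of $\pi_\delta$ fixes $[\alpha]$. Then $k_\alpha(n+e(n))=k_\alpha(n)+O(1)$ for a function $e$ with $e(n)\to\infty$ and $e(n)=O(\lg n)$. Start from a large $n_0$ and put $n_{l+1}=n_l+e(n_l)$. Then $k_\alpha(n_l)=O(l+1)=o(n_l)$, and \eqref{lip} gives $k_\alpha(n)=o(n)$, a contradiction.

(ii) By Theorem \ref{knownT} (i), $D_{\Omega(T)}(n)=(1-T)n+O(1)$. Apply Theorem \ref{main} (i) with $\delta(v)=\mp\lfloor v/\lg v\rfloor$.

(iii) The real $\Omega(T)$ is weakly Chaitin $T$-random and $T$-convergent, but not Chaitin $T$-random. The reals in $\pi_-([\Omega(T)])$ are not weakly Chaitin $T$-random. Those in $\pi_+([\Omega(T)])$ are Chaitin $T$-random, and by Theorem \ref{knownT} (ii) they are not $T$-convergent.
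\end{proof}

\section{Some results on deficiency and speed of convergence}\label{speed-section}

An r.e.~real is random exactly when it converges as slowly as $\Omega$ \cite{KS01}, and otherwise $(\alpha-a_s)/\omega(s)\to0$ \cite{DHN02,BL17}. The next theorem makes this quantitative. It matters for us that its error term depends only on the deficiency, and not on $n$. The second half of the proof refines the interval argument of Ku\v{c}era and Slaman (see also \cite{BS12} and its partial randomness version in \cite{T08}).

\begin{theorem}\label{speed}
For every r.e.~real $\alpha$ there is $c_0$ such that, for all $n$ and $v=D_\alpha(n)$,
\[
  2^{-n+v-c_0\lg v}\le\omega(t_\alpha(n))\le2^{-n+v+c_0\lg v}.
\]
\end{theorem}

\begin{proof}
\textit{The lower bound.} For $e\ge1$, let $G_{e,s}$ be the union of the intervals $[0.\sigma-2^{-\abs\sigma},0.\sigma+2^{-\abs\sigma}]$ over all $\sigma=U(p_i)$ with $i<s$ and $\abs{p_i}\le\abs\sigma-e$. The set $G_e=\bigcup_sG_{e,s}$ has measure at most $2^{1-e}$. Put $b_0=0$ and
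\[
  b_s=a_{s-1}+\sum_{e=1}^{s}e^{-2}2^e\,\Leb\bigl(G_{e,s}\cap[0,a_{s-1}]\bigr)\qquad(s\ge1).
\]
This is a bounded, computable, nondecreasing sequence of rationals. By Theorem \ref{known} (ii), both $\alpha-a_{s-1}$ and $e^{-2}2^e\Leb(G_e\cap[a_{s-1},\alpha])$ are $O(\omega(s))$, uniformly in $e$.

We may assume that $2^{-n}<\alpha$. Then $s=t_\alpha(n)$ is positive, and $a_{s-1}<\alpha-2^{-n}$. The first estimate settles the case $v=0$. If $v\ge1$, then $G_v\supseteq[\alpha-2^{-n},\alpha]$, and the second estimate gives $v^{-2}2^{v-n}=O(\omega(s))$.

\textit{The upper bound.} For each $e\ge1$ define intervals $J_s=[y_s,z_s]$ by
\[
  z_{-1}=0,\qquad y_s=\max\{a_s,z_{s-1}\},\qquad z_s=y_s+2^{-e-\abs{p_s}}.
\]
A \textit{block} is the union of a maximal run of abutting intervals. The blocks have total length at most $2^{-e}$. When a block with left endpoint $y$ is first seen to be longer than $2^{-m}$, request a program of length $m-e+\lceil2\log e\rceil+4$ for each $\sigma$ with $\abs\sigma=m$ and $0.\sigma\in[y-2^{-m},y+2^{1-m}]$. There are at most four such strings. A block of final length $L$ therefore contributes weight at most $L2^e/(2e^2)$. The total weight over all $e$ is less than $1$, so the Kraft--Chaitin theorem applies.

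Let $s=t_\alpha(n)$ and $x=n+\log\omega(s)$. We may assume that $x\ge2$. Take $e=\lfloor x\rfloor-1$. The intervals $J_i$ with $i\ge s$ lie to the right of $a_s\ge\alpha-2^{-n}$, and have total length at least $2^{1-n}$. So $\sup_iz_i\ge\alpha+2^{-n}$. Every block begins to the left of $\alpha$. Hence there is a last block, which contains $\alpha$ and has length $L>2^{-n}$.

Let $m$ be least with $2^{-m}<L$. Then $m\le n$ and $L\le2^{1-m}$, so a request is made for $\alpha\rs m$. It follows that $v\ge e-2\log e-O(1)$, and hence $x\le v+O(\lg v)$.
\end{proof}

\begin{lemma}\label{compare}
For r.e.~reals $\alpha,\beta$ there is $C\ge1$ such that $k_\alpha(n)\le k_\beta(n)+O(1)$ for all $n$ with $D_\alpha(n)\ge D_\beta(n)+C\lg D_\alpha(n)$.
\end{lemma}

\begin{proof}
For large $C$, Theorem \ref{speed} gives $\omega(t_\alpha(n))\ge\omega(t_\beta(n))$ for these $n$. So $t_\alpha(n)\le t_\beta(n)$, and $\alpha\rs n$ is obtained from $\beta\rs n$.
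\end{proof}

\begin{lemma}\label{know}
Let $\alpha$ be an r.e.~real, and write $v=D_\alpha(n)$. A natural number $\hat v=v+O(\lg v)$ is obtained from $\alpha\rs n$ and $k_\alpha(n)$.
\end{lemma}

\begin{proof}
Obtain a stage $s\ge t_\alpha(n)$. Let $\hat v$ be the maximum of $0$, of $n-k_\alpha(n)$, and of all $m-\abs{p_i}$ with $m\le n$, $i<s$ and $U(p_i)=\alpha\rs m$. Then $\hat v\le v$.

Suppose that $v>0$, and choose $m\le n$ with $m-k_\alpha(m)=v$. If $n-m>c_0\lg v$, then $2^{-k_\alpha(m)}>\omega(s)$ by Theorem \ref{speed}. So a shortest program for $\alpha\rs m$ occurs before stage $s$, and $\hat v=v$. Otherwise \eqref{lip} gives $n-k_\alpha(n)\ge v-O(\lg v)$.
\end{proof}

\section{The completion of the proof of the main result}\label{proofs}

\subsection{Shifts preserve the order}

Fix a shift rule $\Delta$ and a nonrandom r.e.~real $\alpha$. We first show that
\begin{equation}\label{dlip}
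  \abs{d_\alpha(n)-d_\alpha(m)}\le\tfrac14\abs{D_\alpha(n)-D_\alpha(m)}+O(1).
\end{equation}
Let $v=D_\alpha(n)$ and $w=D_\alpha(m)$. By Lemma \ref{slow}, $\abs{\Delta(m,v)-\Delta(m,w)}\le\frac18\abs{v-w}+O(1)$. The same bound holds for $\abs{\Delta(n,v)-\Delta(m,v)}$, by (S3) if $\abs{v-w}\le10\sqrt v$ and by (S2) otherwise. This proves \eqref{dlip}.

By \eqref{Dlip} and \eqref{dlip}, the function $\varphi_\alpha$ has bounded increments, and $\varphi_\alpha(n)-\varphi_\alpha(m)\ge\frac12(n-m)-O(1)$ for $m\le n$. In particular, every natural number is within $O(1)$ of a value of $\varphi_\alpha$.

The case $g=1$ of the next lemma, together with \eqref{small}, is Theorem \ref{shift} (i).

\begin{lemma}\label{Dshift}
Let $g$ be either the constant function $1$ or the function $\lg$. If a real $\beta$ satisfies $k_\beta(\varphi_\alpha(n))=k_\alpha(n)+O(g(D_\alpha(n)))$, then
\[
  D_\beta(\varphi_\alpha(n))=D_\alpha(n)+d_\alpha(n)+O(g(D_\alpha(n))).
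\]
\end{lemma}

\begin{proof}
Let $n$ be large, $v=D_\alpha(n)$ and $d=d_\alpha(n)$, so that $v$ and $v+d$ are positive. Each $M\le\varphi_\alpha(n)$ is within $O(1)$ of $\varphi_\alpha(m)$ for some $m\le n$. Using \eqref{dlip}, we get
\[
  M-k_\beta(M)\le D_\alpha(m)+d_\alpha(m)+O(g(v))\le v+d+O(g(v)).
\]
Conversely, choose $m\le n$ with $m-k_\alpha(m)=v$. Then $D_\alpha(m)=v$, and so $d_\alpha(m)=d+O(1)$. The length $M=\varphi_\alpha(m)$ satisfies $M\le\varphi_\alpha(n)+O(1)$ and $M-k_\beta(M)\ge v+d-O(g(v))$. Now apply \eqref{Dlip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shift} (ii)]
Let $N$ be large. Choose $m,n$ such that $\varphi_\alpha(m)$ and $\varphi_\beta(n)$ are both $N+O(1)$. Put $v=D_\alpha(m)$ and $w=D_\beta(n)$, which tend to infinity with $N$. We have
\begin{equation}\label{mn}
  m-n=\Delta(n,w)-\Delta(m,v)+O(1).
\end{equation}
So $\abs{m-n}\le\max\{v,w\}$ by \eqref{small}. Then \eqref{near} shows that both sides of \eqref{mn} are at most $\frac14\abs{v-w}+O(1)$ in absolute value. Since $\alpha\le_K\beta$, it follows from \eqref{Dlip} that
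\[
  w\le D_\alpha(n)+O(1)\le v+\tfrac12\abs{v-w}+O(1).
\]
Thus $w\le v+O(1)$.

Let $C$ be the constant of Lemma \ref{compare} for $\alpha',\beta'$. By part (i),
\[
  D_{\alpha'}(N)\le2v\qquad\text{and}\qquad D_{\alpha'}(N)-D_{\beta'}(N)\ge\tfrac34(v-w)-O(1).
\]
If $v-w\ge2C\lg v$, then Lemma \ref{compare} gives $k_{\alpha'}(N)\le k_{\beta'}(N)+O(1)$. Otherwise $\abs{v-w}=O(\lg v)$, and \eqref{near} and \eqref{mn} give $m=n+O(1)$. In that case
\[
  k_{\alpha'}(N)=k_\alpha(m)+O(1)\le k_\beta(n)+O(1)=k_{\beta'}(N)+O(1).\qedhere
\]
\end{proof}

\subsection{Shifts exist}

We keep $\Delta$ and $\alpha$ fixed, and let $c_0$ be the constant of Theorem \ref{speed} for $\alpha$. We shall construct the shift by integrating a weight over $(0,\alpha)$. The weight is a function of a one-sided maximal function. This choice was suggested by the theorem of Coifman and Rochberg \cite{CR80} that small powers of maximal functions are $A_1$ weights. The only fact from analysis that we use is the weak-type covering inequality on the line: if a set $A$ is covered by intervals $I\subseteq E$ with $\mu(I)\ge h\Leb(I)>0$, then $\Leb(A)\le2\mu(E)/h$.

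Let $\mu$ be the measure that places mass $2^{-\abs{p_s}}$ at $a_s$ for each $s$. Thus $\mu([\alpha-2^{-m},\alpha))=\omega(t_\alpha(m))$. For $x\in(a_t,a_{t+1}]$ put
\[
  M(x)=\max_{i\le t}\frac{\mu([a_i,x))}{x-a_i}=\max_{i\le t}\frac{\Omega_{t+1}-\Omega_i}{x-a_i},
  \qquad V(x)=\lfloor\log M(x)\rfloor^+.
\]
By the covering inequality, $\Leb\{x\in(0,\alpha)\mid V(x)\ge l\}\le2^{1-l}$ for $l\ge1$.

\begin{lemma}\label{tail}
Let $c_1=c_0+5$. If $v=D_\alpha(n)$, $r\ge2^{-n}$ and $y\ge0$, then
\[
  \Leb\{x\in(0,\alpha)\mid x\ge\alpha-r\ \&\ V(x)\ge v+c_1\lg v+y\}\le2^{-y-2}r.
\]
\end{lemma}

\begin{proof}
Put $B=2^{v+c_0\lg v+1}$. Applying Theorem \ref{speed} to all $m\le n$, we see that $\mu([\alpha-r',\alpha))\le Br'$ for every $r'\ge2^{-n}$. Each $x$ in the set is the right endpoint of an interval $I=[a_i,x]$ with $\mu(I)\ge2^{y+4}B\,\Leb(I)$. If $\Leb(I)\ge r$, then $I\subseteq[\alpha-2\Leb(I),\alpha)$, and so $\mu(I)\le2B\,\Leb(I)$, which is impossible. Hence $I\subseteq[\alpha-2r,\alpha)$. This last interval has $\mu$-measure at most $2Br$, and the covering inequality gives the result.
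\end{proof}

For $m\in\N$ and $u\in\Z$, say that a stage $t$ \textit{certifies} $(m,u)$ if there is a witness $i<t$ with
\[
  a_t-a_i\le2^{-m}\qquad\text{and}\qquad\Omega_t-\Omega_i\ge2^{u-m}.
\]
For $u\in\N$, let $m_t(u)$ be the least $m$ such that $t$ certifies $(m,u-\lceil2\sqrt u\,\rceil)$, or $0$ if there is none. This function is total recursive, since $a_t-a_{t-1}$ gives a bound on the candidates for $m$. Define
\[
  \rho(x)=2^{-\Delta_t(m_t(V(x)),\,V(x))}\qquad\text{for }x\in(a_t,a_{t+1}].
\]
By (S4) and \eqref{small}, $\rho=O(2^{V/4})$. So the integral of $\rho$ over $\{V\ge l\}$ is $O(2^{-l/2})$. The sets $\{x\in(a_t,a_{t+1}]\mid V(x)\ge l\}$ are intervals whose rational endpoints are computable from $t$ and $l$. Therefore, for a small positive rational $\kappa$,
\[
  b_s=\kappa\int_0^{a_s}\rho(x)\,dx
\]
is a computable, increasing sequence of reals whose limit $\beta$ lies in $(0,1)$. In particular, $\beta$ is an r.e.~real.

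\begin{lemma}\label{transfer}
For every $C>0$ there is $c_2$ such that the following holds for all sufficiently large $n$. Let $v=D_\alpha(n)$ and $d=d_\alpha(n)$, and let $s$ certify $(n,u)$ for some $u\ge v-C\lg v$.
\begin{enumerate}
\item If $\alpha-a_s\le2^{-n}$, then $\beta-b_s\le c_22^{-n-d}$.
\item If $\beta-b_s\le2^{-n-d}$, then $\alpha-a_s\le c_22^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be a witness for $s$, and let $j\in\N$ be least with $\alpha-a_s\le2^{j-n}$. Put $C_1=\max\{C+1,c_1\}$, and for $x\in(a_s,\alpha)$ put
\[
  z(x)=(\abs{V(x)-v}-C_1\lg v)^+.
\]
Since $x-a_i\le2^{j+1-n}$ and $\mu([a_i,x))\ge2^{u-n}$, we have $V(x)\ge u-j-1$. Consequently
\begin{equation}\label{zj}
  z(x)\le j\qquad\text{whenever }V(x)\le v+C_1\lg v.
\end{equation}
We claim that
\begin{equation}\label{weight}
  \abs{\log\rho(x)+d}\le\tfrac14(z(x)+j)+O(1)\qquad\text{for all }x\in(a_s,\alpha).
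\end{equation}

Let $x\in(a_t,a_{t+1}]$, where $t\ge s$, and abbreviate $V=V(x)$, $z=z(x)$ and $m=m_t(V)$. By \eqref{near}, $\abs{\Delta(n,V)-d}\le z/8+O(1)$. It remains to show that
\[
  E=\abs{\Delta_t(m,V)-\Delta(n,V)}
\]
is at most $(z+j)/8+O(1)$. By (S2) and (S4), $E=O(\lg V)$. If $z+j\ge\frac14\sqrt v$, then $V=O((z+j)^2)$, and we are done.

So suppose that $z+j<\frac14\sqrt v$. As $v$ is large, both $\abs{V-v}$ and $j+1$ are at most $\frac12\sqrt v$. The witness $i$ shows that $t$ certifies $(n-j-1,u-j-1)$, and
\[
  u-j-1\ge v-\sqrt v\ge V-\lceil2\sqrt V\,\rceil.
\]
Hence $m\le n-j-1$, and $t$ certifies $(m,V-\lceil2\sqrt V\,\rceil)$ with some witness $i'$. In particular $\alpha-a_t\le2^{-m}$, so Theorem \ref{speed} gives $\omega(t)\le2^{-m+v+c_0\lg v}\le2^{2V-m}$. By (S4), $\Delta_t(m,V)=\Delta(m,V)$.

Moreover, $\alpha-a_{i'}\le2^{1-m}$ and $1>\omega(i')\ge2^{V-\lceil2\sqrt V\rceil-m}$. Thus $m\ge1$ and $t_\alpha(m-1)\le i'$. Theorem \ref{speed} at length $m-1$ now yields
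\[
  V-3\sqrt V\le D_\alpha(m-1)\le D_\alpha(m)\le D_\alpha(n)\le V+\sqrt V.
\]
By (S3), $E=O(1)$. This proves \eqref{weight}.

(i) Here $j=0$. By \eqref{zj} and Lemma \ref{tail}, for each $y>0$ the set of $x\in(a_s,\alpha)$ with $z(x)\ge y$ has measure at most $2^{-y-n}$. So $\int_{a_s}^\alpha2^{z(x)/4}dx=O(2^{-n})$, and \eqref{weight} gives the result.

(ii) Suppose that $j\ge1$, so that $(a_s,\alpha)$ is longer than $2^{j-1-n}$. Apply Lemma \ref{tail} with $r=2^{j-n}$ and $y=0$. Together with \eqref{zj}, it shows that $z\le j$ on a subset of $(a_s,\alpha)$ of measure at least $2^{j-2-n}$. By \eqref{weight}, $\beta-b_s\ge2^{-n-d+j/2-O(1)}$. The hypothesis then bounds $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shift} (iii)]
We show that $\beta$ is a $\Delta$-shift of $\alpha$. Let $n$ be large, and put $v=D_\alpha(n)$, $d=d_\alpha(n)$ and $N=n+d$.

\textit{Step 1. Given $d$ and a natural number $\hat v=v+O(\lg v)$, each of $\alpha\rs n$ and $\beta\rs N$ is obtained from the other.}
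Put $u=\hat v-C'\lceil\lg\hat v\rceil$, where the integer constant $C'$ is so large that $u\le v-c_0\lg v-1$. Then $u\ge v-O(\lg v)$. By Theorem \ref{speed}, every sufficiently late stage certifies $(n,u)$, with witness $t_\alpha(n)$. From $\alpha\rs n$ we obtain a certifying stage $s$ with $\alpha-a_s\le2^{-n}$, and then $\beta\rs N$ by Lemma \ref{transfer} (i). In the same way, from $\beta\rs N$ we obtain a certifying stage $s$ with $\beta-b_s\le2^{-N}$, and then $\alpha\rs n$ by Lemma \ref{transfer} (ii).

Specifying $v$ and $d$ costs $O(\lg v)$ bits. So $k_\beta(N)=k_\alpha(n)+O(\lg v)$, and Lemma \ref{Dshift} gives
\begin{equation}\label{crude}
  D_\beta(N)=v+d+O(\lg v).
\end{equation}

\textit{Step 2. Such a pair $\hat v,d$ is obtained from $\alpha\rs n$ and $k_\alpha(n)$.}
Lemma \ref{know} supplies $\hat v$. Any stage $s\ge t_\alpha(n)$ has $\omega(s)\le2^{2\hat v-n}$. So $\Delta_s(n,\hat v)=\Delta(n,\hat v)=d+O(1)$, by (S4) and \eqref{near}.

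\textit{Step 3. Such a pair $\hat v,d$ is obtained from $\beta\rs N$ and $k_\beta(N)$.}
By Lemma \ref{know} for $\beta$ and by \eqref{crude}, we obtain $\hat w=v+d+O(\lg v)$. The total recursive function $f(x)=\Delta_0(0,x)$ satisfies $f(x)=\Delta(n,x)+O(\lg x)$, by (S2) and (S4). Let $\hat v\in\{0,\dots,2\hat w\}$ minimize $\abs{\hat v+f(\hat v)-\hat w}$. Since $v\le2\hat w\le3v$, comparison with the candidate $v$ shows that
\[
  \hat v+\Delta(n,\hat v)=v+\Delta(n,v)+O(\lg v).
\]
By Lemma \ref{slow}, $\hat v=v+O(\lg v)$. Hence $\hat n=N-f(\hat v)$ equals $n+O(\lg v)$.

Now obtain a stage $s\ge t_\beta(N)$, where $t_\beta$ refers to the fixed rational sequence for $\beta$. Theorem \ref{speed} for $\beta$ and \eqref{crude} give $\omega(s)\le2^{-n+v+O(\lg v)}\le2^{2\hat v-\hat n}$. Therefore $\Delta_s(\hat n,\hat v)=\Delta(\hat n,\hat v)=d+O(1)$, by (S4) and \eqref{near}.

Steps 1 and 2 give $k_\beta(N)\le k_\alpha(n)+O(1)$. Steps 1 and 3 give the reverse inequality.
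\end{proof}

\subsection{A shift that fixes a principal ideal}

To prove Theorem \ref{hidden}, we switch on a displacement in a range of deficiencies only after $\gamma$ has left that range. Doing this at once would violate (S3) for a real whose deficiency is in the range at that moment. We therefore raise the displacement one unit at a time, on nested intervals selected by fresh bits of $\Omega$.

\begin{proof}[Proof of Theorem \ref{hidden}]
Let $\{g_s\}$ be the fixed sequence for $\gamma$. For $j\ge2$ put $Q_j=2^{3j^2}$. The intervals $[Q_j,2Q_j)$ are disjoint.

\textit{Waiting for $\gamma$.}
For a string $\sigma$ with $0.\sigma<\Omega$, let $\theta(\sigma)$ be the least $s$ with $\Omega_s\ge0.\sigma$. If $\sigma$ is a prefix of $\Omega$, then $\omega(\theta(\sigma))\le2^{-\abs\sigma}$. Call $\sigma$ \textit{$j$-good} if $0.\sigma<\Omega$ and there is $i<\theta(\sigma)$ such that $\eta=U(p_i)$ satisfies
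\[
  \abs{p_i}+3Q_j\le\abs\eta\le\abs\sigma
  \qquad\text{and}\qquad
  \abs{0.\eta-g_{\theta(\sigma)}}\le2^{1-\abs\eta}.
\]
Let $P_j$ be the set of $j$-good strings with no $j$-good proper prefix. These sets are prefix-free and uniformly r.e., and membership is decidable for strings $\sigma$ with $0.\sigma<\Omega$.

Since $\gamma$ is nonrandom, $\Omega$ has a prefix $\sigma\in P_j$. Call its length $\ell_j$. By Theorem \ref{known} (ii), $\gamma-g_{\theta(\sigma)}=O(2^{-\ell_j})$. So $\gamma\rs\abs\eta$ is obtained from the corresponding $\eta$, and
\begin{equation}\label{left}
  D_\gamma(\ell_j)\ge3Q_j-O(1).
\end{equation}

\textit{The rule.}
Let $X\in[0,\Omega]$ have a prefix of length $\ell$ in $P_j$. Write $Q=Q_j$, and put
\[
  S_r=\ell+100rQ,\qquad S'_r=S_r+50Q\qquad(1\le r\le j).
\]
Define half-open intervals $W_0\supset W_1\supset\dots\supset W_j$, starting with $W_0=[Q,2Q)$. Divide $W_{r-1}$ into $2^j$ equal parts. Let $W_r$ be the one among the middle $2^{j-1}$ parts that is indexed by the $j-1$ bits of $X$ following $X\rs S_r$. Thus $W_j$ has length $Q^{2/3}$. For $v\in[Q,2Q)$ put
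\[
  \Delta^X(n,v)=\#\{r\in\{1,\dots,j\}\mid S'_r\le n\ \&\ v\in W_r\}.
\]
In all remaining cases put $\Delta^X(n,v)=0$. Finally, let $\Delta=\Delta^\Omega$ and $\Delta_s=\Delta^{\Omega_s}$. The function $\Delta_s(n,v)$ is total recursive, as it depends only on the prefixes of $\Omega_s$ of length at most $n$. For $v\in[Q_j,2Q_j)$ we have $0\le\Delta^X(n,v)\le j\le\lg v$.

Call a string $\tau$ \textit{$j$-marked} if it extends a member of $P_j$ by $0$, $100rQ$ or $100rQ+j-1$ bits, where $1\le r\le j$. Since $P_j$ is prefix-free and r.e., a $j$-marked string $\tau$ can be described, together with $j$ and $r$, by a program of length $\abs\tau+O(\log j)$.

\textit{Conditions (S1) and (S2).}
The endpoints of $W_0,\dots,W_j$ are at least $Q^{2/3}$ apart. So, for large $v$, at most one endpoint lies within $\lg v$ of $v$. This gives (S1). Condition (S2) holds because $0\le\Delta(n,v)\le\lg v$ and the numbers $S'_r$ are $100Q$ apart.

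\textit{Condition (S3).}
Let $\alpha$ be an r.e.~real, let $v\in[Q,2Q)$, and let $m\le n$ be such that $D_\alpha(m)$ and $D_\alpha(n)$ are within $10\sqrt v$ of $v$. It suffices to show that $\Delta(n,v)-\Delta(m,v)\le1$ once $j$ exceeds a bound depending only on $\alpha$.

Suppose that the difference is at least $2$. Then there are $r'<r$ with $m<S'_{r'}<S_r<S'_r\le n$ and $v\in W_r$. So $D_\alpha(S_r)$ is also within $10\sqrt v$ of $v$. From the marked string $\tau=\Omega\rs S_r$ we compute $W_{r-1}$ and $\theta(\tau)$. By Theorem \ref{known} (ii), we obtain $\alpha\rs S_r$. All programs in $\Dom U$ of length at most $S_r$ occur before stage $\theta(\tau)$, so we also obtain $D_\alpha(S_r)$.

For large $j$ we have $10\sqrt v<Q^{2/3}$, which leaves at most three possibilities for $W_r$. Hence
\[
  k_\Omega(S_r+j-1)\le S_r+O(\log j).
\]
For large $j$ this contradicts the randomness of $\Omega$.

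\textit{Condition (S4).}
Let $v\in[Q,2Q)$ and $\omega(s)\le2^{2v-n}$. The value $\Delta^X(n,v)$ is determined by the $j$-marked prefixes of $X$ of length at most $n-5Q$. Suppose that a $j$-marked string $\tau$ of such a length is a prefix of exactly one of $\Omega$ and $\Omega_s$. Then $0.\tau$ or $0.\tau+2^{-\abs\tau}$ lies in $[\Omega_s,\Omega]$, and hence within $2^{-\abs\tau-Q}$ of $\Omega$. This gives
\[
  k_\Omega(\abs\tau+Q)\le\abs\tau+O(\log j),
\]
which is impossible for large $j$. So (S4) holds, and $\Delta$ is a shift rule.

\textit{The reals below $\gamma$ are fixed.}
Let $\alpha\le_K\gamma$. By \eqref{left}, $D_\alpha(\ell_j)\ge2Q_j$ for all large $j$. If $d_\alpha(n)\ne0$, then $n\ge\ell_j$ and $D_\alpha(n)\in[Q_j,2Q_j)$ for some $j$. This bounds $j$, and therefore $n$. So $d_\alpha(n)=0$ for almost all $n$, and $\alpha$ is a $\Delta$-shift of itself.

\textit{Some real is moved.}
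For $X=\Omega$, let $F_j=\ell_j+(100j+50)Q_j$ be the last switching length $S'_j$ belonging to $j$. For $v\in\N$ put
\[
  u_v=v+\max\{F_2,\dots,F_{v+2}\},\qquad n_v=u_v+v,\qquad \xi_v=0.(\Omega\rs u_v).
\]
Let $A_v$ be the set of strings that have a prefix in each of $P_2,\dots,P_{v+2}$, and whose length is given by the formula for $u_v$ computed from those prefixes. The sets $A_v$ are prefix-free and uniformly r.e., and $\Omega\rs u_v\in A_v$. Hence
\[
  \xi_v=\max\{0.\tau\mid\tau\in A_v\ \&\ 0.\tau<\Omega\}.
\]
So $\xi_v$ is the limit of a nondecreasing sequence $\{\xi_{v,s}\}_s$ of nonnegative rationals, computable uniformly in $v$. It follows that
\[
  \alpha=\sum_{v=0}^\infty2^{-v-1}\xi_v
\]
is an r.e.~real. We claim that
\begin{equation}\label{witness}
  k_\alpha(n_v)=u_v+O(\lg v)\qquad\text{and}\qquad D_\alpha(n_v)=v+O(\lg v).
\end{equation}

The pair $(v,\Omega\rs u_v)$ has a description of length $u_v+O(\lg v)$. It determines $\xi_0,\dots,\xi_v$, and every later $\xi_w$ to within $2^{-u_v}$. So it determines $\alpha$ to within $2^{-n_v}$, and $k_\alpha(n_v)\le u_v+O(\lg v)$.

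In the other direction, let $v\le m\le n_v$. From $v$ and $\alpha\rs m$ we find $s\ge v$ such that $\alpha-\sum_{w\le s}2^{-w-1}\xi_{w,s}\le2^{1-m}$. Then $\xi_v-\xi_{v,s}\le2^{v+2-m}$, while $\Omega-\xi_v\le2^{v-m}$. So we obtain $\Omega\rs(m-v)$, and therefore $k_\alpha(m)\ge m-v-O(\lg v)$. This inequality is trivial for $m<v$, and \eqref{witness} follows. In particular, $\alpha$ is nonrandom.

Let $j$ be large, and let $v<v'$ be the points one quarter and three quarters of the way along the innermost interval $W_j$ belonging to $j$. For $n_v\le n\le n_{v'}$ we have $n\ge F_j$, and $D_\alpha(n)\in W_j$ by \eqref{witness}. Thus $d_\alpha(n)=j$ for these $n$. Put $L=n_{v'}-n_v$. Since $u_{v'}-u_v\ge v'-v$, we have $L\ge Q_j^{2/3}$, and \eqref{witness} gives
\[
  k_\alpha(n_{v'})-k_\alpha(n_v)\ge L/2-O(j^2).
\]
If $\alpha$ were a $\Delta$-shift of itself, then $k_\alpha(n+j)\le k_\alpha(n)+O(1)$ would hold throughout this range, with a constant independent of $j$. The left-hand side would then be $O(L/j+j)$, which is impossible for large $j$.
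\end{proof}

\section{Concluding remarks}\label{conclusion}

Tadaki \cite{T08} proposed extending his characterizations to Chaitin $T$-randomness. For computable $T\in(0,1)$, Corollary \ref{undef} shows that any characterization of either form of Chaitin $T$-randomness has to refer to something beyond the order of $\KK$, such as $\Omega(T)$ or $T$-convergence. In this respect the case $T=1$ is exceptional.

Two questions remain open. First, every shift changes lengths by $o(n)$, and so preserves the lower and upper limits of $k_\alpha(n)/n$. We do not know whether every automorphism of $\KK$ preserves them. Second, our argument concerns complexity rather than domination, and it does not decide whether the Solovay degrees of all r.e.~reals have a nontrivial automorphism.

\end{document}
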